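# On the complexity of computing any upper bound on the Vavasis–Ye constant of a real matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

The layered-step algorithm of Megiddo, Mizuno and Tsuchiya can be started from any upper bound on the constant $\bar\chi_A$, and a poor bound does not affect its complexity. We ask how hard it is to compute some finite upper bound, with no requirement of accuracy, when $A$ is a real $m\times n$ matrix and arithmetic has unit cost. For $2\le m\le n/2$, we prove that $\Omega(m^2n\log(n/m))$ operations are necessary, even on average over Gaussian matrices. This average is attained by nonuniform computation trees. We then show that a polynomial algorithm would recover a $k$-sparse real vector, with nonzero entries bounded away from zero, from $k+1$ Gaussian measurements in polynomial time. No such recovery method is known. Finally, we compute a bound in polynomially many operations when $A$ has at most two nonzeros per column, and show that three nonzeros per column are as hard as the general case.

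*Keywords:* Linear programming; Layered-step interior-point method; Condition number; Algebraic computation tree; Sparse recovery

## 1. Introduction

Let $A$ be a real $m\times n$ matrix of rank $m$. Vavasis and Ye [1] showed that a linear program with coefficient matrix $A$ can be solved in a number of arithmetic operations polynomial in $n$ and $\log\bar\chi_A$, where

$$\bar\chi_A=\sup\{\|A^{\mathrm T}(ADA^{\mathrm T})^{-1}AD\|:\ D \text{ positive diagonal}\}.$$

Their algorithm has to be given this constant, and an overestimate slows it down. Megiddo, Mizuno and Tsuchiya [2] removed the constant from the search direction. In their version, which we call the MMT algorithm, it serves only to choose a large coefficient in the initial problem, and the complexity does not depend on how large that coefficient is. They concluded that any inexpensive upper bound on $\bar\chi_A$, however poor, would complete the method.

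The known results on computing $\bar\chi_A$ concern accuracy. Tunçel [3], building on Khachiyan [4], proved that approximation within a factor $2^{\mathrm{poly}(m)}$ is NP-hard. This is a statement about rational matrices, for which the input size $L$ gives the upper bound $2^{O(L)}$ for free. For real matrices, Dadush, Huiberts, Natura and Végh [5] compute an estimate whose error factor depends on the optimally rescaled value of $\bar\chi_A$, which is again unknown. They initialize by guessing the constant, and verify the resulting solution rather than the guess. Strongly polynomial algorithms for linear programming were announced in 2026 (see [6]), but solving a program does not provide a bound on $\bar\chi_A$.

In this paper, we ask for the complexity of computing *any* finite upper bound on $\bar\chi_A$ for a real matrix. To our knowledge, this question has not been studied. We obtain three answers.

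First, for $2\le m\le n/2$, every method needs $\Omega(m^2n\log(n/m))$ operations on average over Gaussian matrices, and this order is exact for computation trees (Section 3). For $n=2m$ the bound is $\Omega(n^3)$, so the task is strictly harder than matrix multiplication or weighted least squares. For fixed $m\ge2$ it is $\Omega(n\log n)$, whereas the linear program itself can be solved in $O(n)$ operations [7].

Second, an algorithm polynomial in $n$ and $\log\bar\chi_A$ would recover sparse vectors from $k+1$ Gaussian measurements. An algorithm polynomial in $n$ and free of square roots would also find an equation for an unknown arithmetic formula from one of its values (Section 4). These are reductions from problems with no known polynomial algorithm. We do not prove NP-hardness or an unconditional superpolynomial bound.

Third, polynomially many operations suffice for real matrices with at most two nonzeros per column, and for integer matrices with a fixed number of real rows added. Three nonzeros per column are as hard as the general case (Section 5).

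The lower bound combines the component counting of Ben-Or [8] with an estimate of the entropy of the signs of the minors of a Gaussian matrix. Such sign patterns were counted by Goodman and Pollack [9] and Alon [10]. A count gives only a worst-case bound, and random patterns are far from uniformly distributed [11]. Devillers et al. [12] determined how many coordinate bits must be read to find the pattern of random points in the plane. Our estimate holds uniformly in the dimension and applies to arbitrary arithmetic. The matching tree uses the rounding idea of [12,13], and Section 5 adapts the method of Frank and Tardos [14].

## 2. Bounding algorithms

In this section, we fix the model and prove the basic lemma. As in [2], an operation is an addition, subtraction, multiplication, division, comparison or square root of real numbers. Rounding to an integer is not an operation. Logarithms are natural, and a Gaussian vector or matrix has independent standard normal entries.

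**Definition 1.** A *bounding algorithm* is a deterministic algorithm, with constants 0 and 1, which returns a real number $U(A)\ge\bar\chi_A$ for every real matrix $A$ of full row rank. It is *cheap* if its number of operations is bounded by a polynomial in $n$ and $\log\bar\chi_A$.

We allow the dependence on $\log\bar\chi_A$ because the MMT algorithm has it too.

For the lower bound we use a more permissive model. A *bounding tree* is a computation tree, possibly infinite, which performs the same task for one size $m\times n$. Each internal node either applies an arithmetic operation to entries of $A$, earlier results or arbitrary real constants, or branches on the sign of one such value. Each leaf returns one such value. Every matrix of rank $m$ must reach a leaf without an undefined operation. The cost $T(A)$ is the number of internal nodes on its path. Every bounding algorithm unfolds into bounding trees.

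For an $m$-element set $B$ of columns, let $A_B$ be the corresponding submatrix. We use the following characterization.

**Proposition 1** (see [15]). $\bar\chi_A=\max\{\|A_B^{-1}A\|:\ \det A_B\ne0\}$.

By Cramer's rule, this gives

$$1\le\bar\chi_A\le n\,\frac{\max_B|\det A_B|}{\min\{|\det A_B|:\ \det A_B\neq0\}}. \tag{1}$$

Let $\operatorname{sgn}(A)$ be the list of the signs of all the minors $\det A_B$. Even a very poor upper bound controls this list.

**Lemma 1.** *Let $C$ be a connected set of $m\times n$ matrices of rank $m$. If some continuous function $U$ on $C$ satisfies $U(A)\ge\bar\chi_A$, then $\operatorname{sgn}(A)$ is constant on $C$.*

**Proof.** Fix $B$, and let $\sigma$ denote the $m$th singular value. If $\det A_B\ne0$, then $U(A)\ge\|A_B^{-1}A\|\ge\sigma(A)/\sigma(A_B)$. Hence the continuous function $U(A)\sigma(A_B)/\sigma(A)$ takes no value in $(0,1)$ on $C$. It is therefore zero everywhere or nowhere. In both cases the sign of $\det A_B$ is constant. □

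## 3. The cost of a bound for a Gaussian matrix

In this section, we determine the least expected cost of a bounding tree. The tree must be correct for every matrix of rank $m$, and only its cost is averaged. We write $A=(F,G)$, where $F$ consists of the first $m$ columns, and denote Shannon entropy by $H$.

### 3.1. From upper bounds to entropy

**Proposition 2.** *Let $F$ be a fixed nonsingular matrix and let $G$ be Gaussian. Every bounding tree satisfies $\mathbb E\,T(A)\ge H(\operatorname{sgn}(A))/6$.*

**Proof.** Following [8], we describe the path to a leaf of depth $t$ by quadratic equations.

- A sum, difference or product needs one new variable.
- A quotient $z=a/b$ is described by $zb=a$ and $z'b=1$.
- A root $z=\sqrt a$ is described by $z^2=a$ and $z=z'^2$.
- The outcome of a test is described by $a=0$, or by $\pm a=z^2$ and $zz'=1$.

The system involves at most $2t$ entries of $G$ and $2t$ new variables. A real solution set of quadratic equations in $v$ variables has at most $3^v$ connected components [16]. The set of all $G$ reaching the leaf is the product of a projection of this solution set with a Euclidean space, so it has at most $3^{4t}$ components.

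The output is continuous on this set. By Lemma 1, at most $3^{4t}$ sign patterns occur at the leaf. Give each occurring pair of a leaf and a pattern the weight $3^{-5t}$. Every node has at most three children, so the weights sum to at most 1. Gibbs' inequality now gives

$$H(\operatorname{sgn}(A))\le H(\text{leaf},\operatorname{sgn}(A))\le 5\log 3\cdot\mathbb E\,T(A).\qquad\square$$

### 3.2. The entropy of the sign pattern

We reveal a column one coordinate at a time, as in the classical count of threshold functions [17]. The next lemma measures what the sign pattern tells us about the $j$th coordinate.

Let $3\le j\le N$, and let $g_1,\dots,g_N,w$ be independent Gaussian vectors in $\mathbb R^j$. Fix everything except $w_j$. The determinants formed by $w$ and $j-1$ of the vectors $g_i$ are almost surely nonconstant affine functions of $w_j$. Their zeros divide the real line into intervals. Let $p$ be the standard normal measure of the interval containing $w_j$.

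**Lemma 2.** *With the expectation taken over all the vectors,*

$$\mathbb E\log\frac1p\ \ge\ \frac1{30}\log\frac{\binom N{j-1}}{30N\sqrt j}.$$

**Proof.** As in [18], classify the $(j-1)$-subsets of $\{1,\dots,N\}$ by their sum modulo $N$. Let $Z$ be a largest class and put $K=|Z|$. Then $K\ge\binom N{j-1}/N$, and two distinct members of $Z$ share at most $j-3$ elements. Put $\delta=\sqrt j/K$. We may assume $\delta\le1$, since otherwise the claimed bound is negative.

For $S\in Z$, let $u_S$ be a unit normal, with a random sign, to the span of $\{g_i:i\in S\}$. Let $e$ be the $j$th unit vector, and consider the event

$$E_S=\{|u_S^{\mathrm T}w|\le\delta\,|u_S^{\mathrm T}e|\}.$$

It says that the zero belonging to $S$ lies within $\delta$ of $w_j$. The vector $u_S$ is uniform on the sphere, so $\mathbb E|u_S^{\mathrm T}e|\ge\sqrt{2/(\pi j)}$. The normal density exceeds $0.24$ on $[-1,1]$. Hence

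$$\Pr(E_S)\ge0.48\,\delta\sqrt{2/(\pi j)}\ge\frac1{3K}. \tag{2}$$

Next let $S\ne S'$, and let $\theta$ be the angle between $u_S$ and $u_{S'}$. Given the vectors indexed by $S\cap S'$, the two normals are independent and uniform on the unit sphere of a subspace of dimension $d=j-|S\cap S'|\ge3$. Thus $\theta$ has density proportional to $\sin^{d-2}\theta$. With $I_r=\int_0^\pi\sin^r\theta\,d\theta$, we obtain

$$\mathbb E\frac1{\sin\theta}=\frac{I_{d-3}}{I_{d-2}}\le\frac{I_{d-3}}{I_{d-1}}=\frac{d-1}{d-2}\le2 .$$

Given the normals, the density of $(u_S^{\mathrm T}w,u_{S'}^{\mathrm T}w)$ is at most $1/(2\pi\sin\theta)$. Therefore

$$\Pr(E_S\cap E_{S'})\le\frac{2\delta^2}{\pi}\,\mathbb E\frac{|u_S^{\mathrm T}e|\,|u_{S'}^{\mathrm T}e|}{\sin\theta}\le\frac{4\delta^2}{\pi j}\le\frac4{3K^2}. \tag{3}$$

For the middle inequality, rotation invariance lets us replace $e$ by an independent uniform unit vector. The mean of the numerator over that vector is at most $1/j$, by the Cauchy–Schwarz inequality.

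Let $X$ count the events $E_S$ which occur. By (2) and (3), $\mathbb EX\ge1/3$ and $\mathbb EX^2\le\mathbb EX+4/3$. Hence

$$\Pr(X>0)\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge\frac1{15}.$$

Now apply the normal distribution function $\Phi$, whose derivative is less than $1/2$. Given everything except $w_j$, the point $\Phi(w_j)$ is uniform in $[0,1]$, and $p$ is the length of the image interval containing it. If $X>0$, the point is within $\delta/2$ of an end of that interval. At most $1/(30\delta)$ image intervals are longer than $30\delta$, so $\Pr(X>0,\ p>30\delta)\le1/30$. Consequently $\Pr(p\le30\delta)\ge1/30$. Since $p\le1$ always, the lemma follows. □

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. If $2\le m\le n/2$, $F$ is nonsingular and $G$ is Gaussian, then*

$$H(\operatorname{sgn}(F,G))\ge c\,m^2n\log(n/m).$$

**Proof.** Multiplying $A$ on the left by a rotation changes neither its minors nor the distribution of $G$. We may therefore assume that $F$ is lower triangular. A minor formed by $j$ columns of $G$ and the last $m-j$ columns of $F$ is then a fixed nonzero multiple of a $j\times j$ minor in the first $j$ rows of $G$. So $\operatorname{sgn}(A)$ determines the signs of all these smaller minors.

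The cases $j=1,2$ determine the order of the ratios $G_{2l}/G_{1l}$. This order is uniformly distributed, so $H(\operatorname{sgn}(A))\ge\log((n-m)!)=\Omega(n\log n)$. This proves the theorem when $m$ is below any fixed constant.

For large $m$, let $\Gamma$ consist of the first $N=\lceil(n-m)/2\rceil\ge n/4$ columns of $G$. At least $n/8$ columns of $G$ remain. For a remaining column $w$ and $3\le j\le J=\lfloor m/4\rfloor$, let $\tau_j(w)$ list the signs of the minors formed by $w$ and $j-1$ columns of $\Gamma$ in the first $j$ rows.

The lists $\tau_3(w),\dots,\tau_{j-1}(w)$ are functions of $\Gamma$ and $w_1,\dots,w_{j-1}$. Given these data, $\tau_j(w)$ identifies the interval of Lemma 2. Also $N/(j-1)\ge n/m$, so that $\binom N{j-1}/N\ge(n/m)^{j-2}/j$. The chain rule and Lemma 2 give

$$\begin{aligned}H(\tau_3(w),\dots,\tau_J(w)\mid\Gamma)&\ge\sum_{j=3}^JH(\tau_j(w)\mid\Gamma,w_1,\dots,w_{j-1})\\&\ge\frac1{30}\sum_{j=3}^J\Big((j-2)\log\frac nm-\log(30j^{3/2})\Big).\end{aligned}$$

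Since $n/m\ge2$, this is $\Omega(m^2\log(n/m))$ once $m$ exceeds an absolute constant. The remaining columns are independent given $\Gamma$, so their contributions add. The total is at most $H(\operatorname{sgn}(A)\mid\Gamma)\le H(\operatorname{sgn}(A))$. □

### 3.3. The exact order of the expected cost

**Theorem 2.** *Let $2\le m\le n/2$, and let $A$ be a Gaussian $m\times n$ matrix. Every bounding tree, and hence every bounding algorithm, has expected cost $\Omega(m^2n\log(n/m))$. Some bounding tree has expected cost $O(m^2n\log(n/m))$.*

**Proof.** The lower bound follows from Proposition 2 and Theorem 1 by conditioning on $F$.

For the upper bound, put $Q=\binom nm\ge n$, and divide $[-Q^4,Q^4]$ into intervals of length $Q^{-8}$. The tree locates each entry of $A$ by binary search. This takes $O(mn\log Q)=O(m^2n\log(n/m))$ operations. Unless an entry is out of range, it places $A$ in a closed box.

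If no $m\times m$ minor vanishes anywhere on this box, then $\bar\chi$ is continuous there by Proposition 1. The tree returns its maximum over the box, stored as a constant. In all other cases, the tree evaluates the right-hand side of (1) in $O(Qm^3)=O(Q^4)$ operations. It remains to show that this happens with probability $O(Q^{-4})$.

By Chebyshev's inequality, some entry is out of range with probability at most $mnQ^{-8}\le Q^{-6}$. If the minor indexed by $B$ vanishes in the box, then $\sigma(A_B)\le mQ^{-8}$. In that case some column of $A_B$ lies within $m^{3/2}Q^{-8}$ of the span of the others. Each such distance is the absolute value of a standard normal variable. Summing over $B$ and over the column bounds the probability by $Qm^{5/2}Q^{-8}\le Q^{-4}$. □

The lower bound also holds for randomized algorithms which never err, as we see by fixing their random choices. The matching tree has exponential size and is not an efficient algorithm. It shows that a larger lower bound for Gaussian matrices must use the fact that an algorithm has to compute its constants.

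## 4. Consequences of a polynomial bounding algorithm

In this section, we turn from trees to algorithms and give two reductions.

### 4.1. Recovering a sparse vector

Let $x\in\mathbb R^n$ have $k$ nonzero entries, let $A$ be Gaussian, and let $b=Ax$. With $m=k+1$ rows, exhaustive search almost surely recovers $x$ from $(A,b)$. Recovery by $\ell_1$ minimization needs on the order of $k\log(n/k)$ rows [19]. Lattice methods need fewer, but require discrete entries [20]. For arbitrary real entries and $k$ about $\sqrt n$, we know of no polynomial method which works even with $O(k)$ Gaussian rows.

Reducing a planted problem to the certification of a random matrix is a known approach; see [21]. Our difficulty is that the bound $U$ may be arbitrarily poor. We first measure how poor it is on matrices near the given one. We then perturb $b$ on a much smaller scale.

Let $a_1,\dots,a_n$ be the columns of $A$, and let $M_j(v)$ be $A$ with $a_j$ replaced by $v$.

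**Algorithm.** Let $K=20n$, $\eta=1/K$ and $\rho=\eta/\sqrt m$. Perform Steps 1 and 2 for each $j=1,\dots,n$, and then Step 3.

*Step 1:* Draw independent Gaussian vectors $g_0,\dots,g_K,g\in\mathbb R^m$. Put $z=b+\rho g_0$ and $v_i=z-\rho g_i$ for $i=1,\dots,K$. Run the bounding algorithm on each $M_j(v_i)$. Let $V$ be the largest output and $\tau$ the largest number of operations.

*Step 2:* Put $\varepsilon=\eta/V$ and $v=z-\rho(\sqrt{1-\varepsilon^2}\,g_0+\varepsilon g)$. Run the bounding algorithm on $M_j(v)$ for at most $\tau$ operations. Accept $j$ if it stops with an output at most $V$.

*Step 3:* Solve $Ax=b$ using only the accepted columns.

**Theorem 3.** *Suppose that the bounding algorithm is cheap. Let $1\le k\le n-2$, and let $x\in\mathbb R^n$ have exactly $k$ nonzero entries, each of absolute value at least 1. Let $A$ be a Gaussian $(k+1)\times n$ matrix. With probability at least $3/4$, the algorithm above returns $x$ after a number of operations polynomial in $n$ and $\log\|x\|$.*

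**Proof.** Almost surely all the matrices $M_j(\cdot)$ have rank $m$. By (1), $V\ge1$ and so $0<\varepsilon<1$. Let $S$ be the support of $x$.

Suppose first that $j\notin S$. Let $u$ be a unit normal to the span of the columns in $S$, and fix $l\notin S\cup\{j\}$. Since $u^{\mathrm T}b=0$ and $1-\sqrt{1-\varepsilon^2}\le\varepsilon$, we have

$$|u^{\mathrm T}v|\le\varepsilon(|u^{\mathrm T}g_0|+|u^{\mathrm T}g|).$$

Almost surely $u^{\mathrm T}v\ne0$, so $v$ and the columns in $S$ form a basis of $M_j(v)$. The coefficient of $v$ in the expansion of $a_l$ is $u^{\mathrm T}a_l/u^{\mathrm T}v$. If $j$ is accepted, Proposition 1 bounds its absolute value by $V$. Hence

$$|u^{\mathrm T}a_l|\le\eta(|u^{\mathrm T}g_0|+|u^{\mathrm T}g|).$$

The three inner products are independent standard normal variables, so this has probability at most $2\eta$.

Suppose next that $j\in S$, and condition on all columns except $a_j$. Then $b=r+x_ja_j$ with $r$ fixed, and the test depends on $a_j$ only through $z$. Given the vectors drawn in Step 1, $z$ has distribution $N(r+\rho g_0,x_j^2I)$. Since $|x_j|\ge1$, its total variation distance from $N(r,x_j^2I)$ is at most $\rho\|g_0\|$. At a cost of $\rho\,\mathbb E\|g_0\|\le\eta$ in probability, we may therefore assume that $z$ is independent of those vectors.

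Under this assumption, condition on $z,g_1,\dots,g_K$. Then $\varepsilon$ is fixed, and $\sqrt{1-\varepsilon^2}\,g_0+\varepsilon g$ is Gaussian. Thus $v,v_1,\dots,v_K$ are independent and identically distributed given $z$. By symmetry, the output for $v$ strictly exceeds all the others with probability at most $1/(K+1)$. The same holds for the number of operations. So $j$ is rejected with probability at most $\eta+2/(K+1)\le3\eta$.

It follows that the accepted set is $S$ with probability at least $1-3\eta n=0.85$. In that case Step 3 returns $x$.

It remains to bound $\bar\chi$ for the $nK$ matrices of Step 1. The absolute value of an $m\times m$ minor is the product of the distances from each column to the span of the preceding ones. Put $v_i$ last if it occurs. Given $A$ and $g_0$, it is normal with covariance $\rho^2I$. Thus each distance is below $t$ with probability at most $t/\rho$.

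There are at most $nK2^nm$ distances, so with probability at least $0.95$ all are at least $2^{-O(n)}$. By Markov's inequality, with probability at least $0.95$ all columns have norm at most $n^{O(1)}\|x\|$. Hadamard's inequality and (1) then give $\log\bar\chi=O(n^2+n\log\|x\|)$ for all these matrices. This bounds the cost of Step 1, and hence of Step 2. The total failure probability is at most $1/4$. □

### 4.2. Finding an equation for an unknown formula

The second reduction starts from a worst-case object. Let $f$ be a polynomial in $x=(x_1,\dots,x_s)$ computed by a formula with binary additions and multiplications and at most $s$ leaves, each a variable or $\pm1$. The proof combines Valiant's determinantal construction [22] with the generic path argument for decision trees; see [23].

**Theorem 4.** *Suppose that some bounding algorithm uses no square roots and a number of operations polynomial in $n$. Then there is a randomized algorithm with the following property for every $f$ as above. Given a Gaussian point $\xi\in\mathbb R^s$ and the single value $f(\xi)$, it uses $s^{O(1)}$ operations and almost surely returns a division-free circuit for a nonzero polynomial multiple of $y-f(x)$.*

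**Proof.** Put $t=2s$ and $\Lambda=\{0,\pm1,x_1,\dots,x_s\}$. There is a sequence $p_0=1,p_1,\dots,p_t=f$ such that

$$p_k=\alpha p_l+\beta p_{l'},\qquad l,l'<k,\quad\alpha,\beta\in\Lambda. \tag{4}$$

Indeed, we can multiply an available term by a subformula recursively. A leaf takes one step. For a product, we multiply by the two factors in turn. For a sum, we multiply by each summand and add the results. Copying steps bring the length to $t$.

Let $M(x,y)$ have rows $0,\dots,t$. Its columns are the unit vectors $e_0,\dots,e_t$, the vector $e_t-ye_0$, and all vectors $e_k-\alpha e_l-\beta e_{l'}$ with $l,l'<k$ and $\alpha,\beta\in\Lambda$. This matrix has polynomial size and full row rank, and it does not depend on $f$.

Select $e_t-ye_0$ and the $t$ columns describing (4). Add $p_k$ times row $k$ to row 0 for each $k\ge1$. Row 0 becomes $(f-y,0,\dots,0)$, and the complementary block is unit triangular. So $\pm(y-f(x))$ is a maximal minor of $M(x,y)$.

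Run the bounding algorithm on $M(\xi,f(\xi))$. For each value, keep division-free circuits for a numerator and a denominator in $\mathbb Z[x,y]$, the denominator being nonzero at $(\xi,f(\xi))$. Regard each comparison as a sign test of a difference.

Suppose that every tested numerator vanishing at this point were the zero polynomial. Then all $(x,y)$ in a small ball would follow the same path, with a continuous output. By Lemma 1, $y-f(x)$ would vanish on the ball, which is false.

Hence some tested numerator $P\ne0$ satisfies $P(\xi,f(\xi))=0$. Almost surely, we find one by evaluating the vanishing numerators at a fresh Gaussian point. The coordinates of $\xi$ are almost surely algebraically independent over $\mathbb Q$. Therefore $P(x,f(x))$ is identically zero, and $y-f(x)$ divides $P$. □

If the degree and the coefficient lengths of $P$ are polynomially bounded, Kaltofen's factorization algorithm [24] then yields a circuit for $f$ itself. Reconstructing general formulas from their values in polynomial time is a long-standing open problem [25].

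## 5. Matrices for which a bound is easy

In this section, we find a lower bound on all nonzero minors of certain real matrices, without deciding which minors vanish.

### 5.1. Separating integer combinations from zero

We use the decomposition of Frank and Tardos [14], arranged so that the real data are only added, subtracted and compared. It relies on the following result [26, Proposition 1.39]. Given $\alpha\in\mathbb Q^N$ and a rational $\varepsilon\in(0,1)$, one can find in polynomial time $p\in\mathbb Z^N$ and an integer $q$ such that

$$1\le q\le2^{N^2}\varepsilon^{-N},\qquad\|q\alpha-p\|_\infty\le\varepsilon. \tag{5}$$

Let $\theta\in\mathbb R^N$ be nonzero, and let $K$ be a positive integer.

[Computation of a gap $h/R$ for $\theta$]
**begin**
  $\varepsilon:=1/(4K)$; $D:=2^{N^2}(4K)^{N+1}$; $R:=2$;
  **while** $\theta\ne0$ **do**
  **begin**
    $h:=\|\theta\|_\infty$;
    Find $\alpha_i:=\lfloor D\theta_i/h\rfloor/D$ for each $i$ by binary search;
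    Find $p$ and $q$ satisfying (5);
    $\theta:=q\theta-hp$; $R:=qR$
  **end**
**end**

**Lemma 3.** *The procedure uses a number of bit operations and real additions, subtractions and comparisons polynomial in $N$ and $\log K$. For the input $\theta$ and the final $h>0$ and $R$, every $z\in\mathbb Z^N$ with $\|z\|_1\le K$ satisfies $z^{\mathrm T}\theta=0$ or $|z^{\mathrm T}\theta|\ge h/R$.*

**Proof.** In one round, the new vector $\theta'=q\theta-hp$ satisfies

$$\|\theta'\|_\infty\le h(\varepsilon+q/D)\le h/(2K).$$

If $\theta_i\in\{0,\pm h\}$, then $\theta'_i/h$ is an integer, so $\theta_i'=0$. Thus the support shrinks, $h$ decreases, and there are at most $N$ rounds. The binary search compares $D\theta_i$ with multiples $ah$, where $a$ is an integer and $|a|\le D$. All integer multiples are formed by doubling, in $O(\log D)$ additions each.

In each round $q\,z^{\mathrm T}\theta=h\,z^{\mathrm T}p+z^{\mathrm T}\theta'$, and $|z^{\mathrm T}\theta'|\le h/2$. If $z^{\mathrm T}p=0$ in every round, the input satisfies $z^{\mathrm T}\theta=0$. Otherwise let $i$ be the first round with $z^{\mathrm T}p\ne0$. With subscripts denoting rounds, the input satisfies $q_1\cdots q_i|z^{\mathrm T}\theta|\ge h_i/2$. This implies the claim. □

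### 5.2. Two classes of real matrices

Because it is additive, the procedure can be run on logarithms without computing any. We store $\exp(\theta_i)$ in place of $\theta_i$, and replace addition and subtraction by multiplication and division.

**Theorem 5.** *Let $A$ have full row rank.*

(*i*) *If $A$ is real and has at most two nonzeros per column, an upper bound on $\bar\chi_A$ can be computed in a number of operations polynomial in $n$.*

(*ii*) *If $A$ has $r\ge1$ real rows, and its other rows are integral and given in binary with size $L$, an upper bound can be computed in a number of operations polynomial in $n^r$ and $L$.*

**Proof.** (i) Let $\gamma_1,\dots,\gamma_N$, with $N\le2n$, be the absolute values of the nonzero entries. Put $a=\min\{1,\gamma_1,\dots,\gamma_N\}$. If all $\gamma_i$ equal 1, put $\lambda=1$. Otherwise apply Lemma 3 to $\theta_i=\log\gamma_i$ with $K=2m$. This produces $\exp(h)$ and $R$, and we put $\lambda=(1-\exp(-h))/R$.

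Take a nonsingular $A_B$. Expand its determinant along rows or columns with one nonzero for as long as possible. Each expansion contributes a factor of absolute value at least $a$.

In what remains, every column has two nonzeros and every row has at least two, hence exactly two. After permutations, the remainder is a direct sum of blocks whose nonzeros form cycles. A block of order $d$ has determinant $\pm P\pm P'$, where $P$ and $P'$ are each products of $d$ of the $\gamma_i$. We have $P+P'\ge a^d$. If $P\ne P'$, then Lemma 3 gives $|\log(P/P')|\ge h/R$. By the concavity of $1-\exp(-t)$,

$$|P-P'|\ge a^d(1-\exp(-h/R))\ge a^d\lambda .$$

Therefore $|\det A_B|\ge(a\lambda)^m$. By (1) and Hadamard's inequality, we may return

$$U(A)=n\Big(\frac{2\max_i\gamma_i}{a\lambda}\Big)^m.$$

(ii) Let $\theta\ne0$ list the $r\times r$ minors of the real rows. Let the integer $a\ge1$ bound the absolute values of the integral entries. By Laplace expansion, each $\det A_B$ equals $z^{\mathrm T}\theta$ for an integer vector $z$ with $\|z\|_1\le K=(2ma)^m$. By Lemma 3 and (1), we may return $nK\|\theta\|_\infty R/h$. □

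For these matrices, which include those of generalized flow problems with real gains, the MMT algorithm can thus be initialized without guessing. Theorem 5 counts arithmetic operations only. In part (i), the intermediate numbers may have exponential length on rational input, where the bound $2^{O(L)}$ should be used instead.

The number two in part (i) cannot be raised without solving the general problem.

**Proposition 3.** *If there is a cheap bounding algorithm for matrices with at most three nonzeros per column, then there is one for all matrices.*

**Proof.** Given $A$, let $A'$ be the matrix of the following system in $mn$ variables $x_{ij}$:

$$\sum_jA_{ij}x_{ij}=0\quad(1\le i\le m),\qquad x_{ij}-x_{i+1,j}=0\quad(1\le i<m,\ 1\le j\le n).$$

It has at most three nonzeros per column. Its kernel consists of the vectors of $\ker A$ with each coordinate repeated $m$ times. A dimension count shows that $A'$ has full row rank.

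Let $\kappa_A$ be the largest absolute value of an entry of any $A_B^{-1}A$. For $n>m$, this is also the largest absolute ratio of two nonzero entries in a kernel vector of minimal support [27]; for $n=m$ it is 1. Hence $\kappa_{A'}=\kappa_A$. Proposition 1 gives $\kappa_A\le\bar\chi_A\le n\kappa_A$ and $\kappa_A\le\bar\chi_{A'}\le mn\kappa_A$. Thus $nU(A')\ge\bar\chi_A$, and the computation is cheap because $\bar\chi_{A'}\le mn\bar\chi_A$. □

## 6. Concluding remarks

Dropping every requirement of accuracy does not make $\bar\chi_A$ easy to bound for a real matrix. The task provably costs more than a least squares computation, and a polynomial method would have strong consequences outside linear programming. This supports the practice of guessing the constant and checking only the solution. Since $\kappa_A\le\bar\chi_A\le n\kappa_A$, all our results hold for the circuit imbalance $\kappa_A$ as well.

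Several questions remain. We determined the average cost of bounding trees, but we do not know whether they can have polynomial depth in the worst case. Our lower bound does not cover randomized algorithms which may err. It would also be interesting to rule out cheap bounding algorithms under a standard assumption of Boolean complexity. Such a proof would have to overcome the fact that every rational matrix has an easy bound.

## References

[1] S.A. Vavasis, Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, Mathematical Programming 74 (1996) 79–120.

[2] N. Megiddo, S. Mizuno, T. Tsuchiya, A modified layered-step interior-point algorithm for linear programming, Mathematical Programming 82 (1998) 339–355.

[3] L. Tunçel, Approximating the complexity measure of Vavasis–Ye algorithm is NP-hard, Mathematical Programming 86 (1999) 219–223.

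[4] L. Khachiyan, On the complexity of approximating extremal determinants in matrices, Journal of Complexity 11 (1995) 138–153.

[5] D. Dadush, S. Huiberts, B. Natura, L.A. Végh, A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix, arXiv:1912.06252.

[6] Y. Li, J. Tang, C. Fang, Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, arXiv:2612.15390.

[7] N. Megiddo, Linear programming in linear time when the dimension is fixed, Journal of the ACM 31 (1984) 114–127.

[8] M. Ben-Or, Lower bounds for algebraic computation trees, Proceedings of the 15th ACM Symposium on Theory of Computing, 1983, pp. 80–86.

[9] J.E. Goodman, R. Pollack, Upper bounds for configurations and polytopes in $\mathbb R^d$, Discrete and Computational Geometry 1 (1986) 219–227.

[10] N. Alon, The number of polytopes, configurations and real matroids, Mathematika 33 (1986) 62–71.

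[11] X. Goaoc, E. Welzl, Convex hulls of random order types, arXiv:2003.08456.

[12] O. Devillers, P. Duchon, M. Glisse, X. Goaoc, On order types of random point sets, arXiv:1812.08525.

[13] J. Cardinal, R. Fabila-Monroy, C. Hidalgo-Toscano, Chirotopes of random points in space are realizable on a small integer grid, arXiv:2001.08062.

[14] A. Frank, É. Tardos, An application of simultaneous Diophantine approximation in combinatorial optimization, Combinatorica 7 (1987) 49–65.

[15] M.J. Todd, L. Tunçel, Y. Ye, Characterizations, bounds, and probabilistic analysis of two complexity measures for linear programming problems, Mathematical Programming 90 (2001) 59–69.

[16] J. Milnor, On the Betti numbers of real varieties, Proceedings of the American Mathematical Society 15 (1964) 275–280.

[17] S. Yajima, T. Ibaraki, A lower bound of the number of threshold functions, IEEE Transactions on Electronic Computers 14 (1965) 926–929.

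[18] R.L. Graham, N.J.A. Sloane, Lower bounds for constant weight codes, IEEE Transactions on Information Theory 26 (1980) 37–43.

[19] D.L. Donoho, J. Tanner, Counting faces of randomly projected polytopes when the projection radically lowers dimension, Journal of the American Mathematical Society 22 (2009) 1–53.

[20] D. Gamarnik, I. Zadik, High dimensional linear regression using lattice basis reduction, Advances in Neural Information Processing Systems 31, 2018.

[21] T. Wang, Q. Berthet, Y. Plan, Average-case hardness of RIP certification, Advances in Neural Information Processing Systems 29, 2016.

[22] L.G. Valiant, Completeness classes in algebra, Proceedings of the 11th ACM Symposium on Theory of Computing, 1979, pp. 249–261.

[23] P. Bürgisser, The complexity of factors of multivariate polynomials, Foundations of Computational Mathematics 4 (2004) 369–396.

[24] E. Kaltofen, Factorization of polynomials given by straight-line programs, in: S. Micali (Ed.), Randomness and Computation, JAI Press, 1989, pp. 375–412.

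[25] A. Shpilka, A. Yehudayoff, Arithmetic circuits: a survey of recent results and open questions, Foundations and Trends in Theoretical Computer Science 5 (2010) 207–388.

[26] A.K. Lenstra, H.W. Lenstra, Jr., L. Lovász, Factoring polynomials with rational coefficients, Mathematische Annalen 261 (1982) 515–534.

[27] F. Ekbatani, B. Natura, L.A. Végh, Circuit imbalance measures and linear programming, arXiv:2108.03616.
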